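\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\title{Localized Physics-Information-Aided Kriging for Linear Stencil Models:
Exact Constraints and Condition-Free Error Bounds from Logarithmic Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-information-aided Kriging (PhIK) uses the sample mean and covariance of $M$ simulations as a prior. Its predictions inherit the linear constraints of the simulations, but they are confined to a space of dimension less than $M$. Tapering the covariance lifts this restriction and destroys the constraints. We show that the conflict disappears for linear stencil models. In such a model each of $n$ recorded values is an affine function of fewer than $w$ specified earlier values, plus sub-Gaussian martingale noise that may vanish. The coefficients are unknown and arbitrary: we assume no stability, stationarity, decay of correlations or bound on a condition number. The prior is built by regression on each stencil, and each of the following statements holds with probability $0.99$. With $O(w+\log n)$ simulations, the prior has exactly the linear constraints of the model. For any fixed design of $N$ exact or noisy measurements and $M\gtrsim w\log^2n$, a multistage predictor exceeds the mean squared error $\tr\Sigma$ of Kriging with the true statistics by $O(w\log^3 n/M)(\tr\Sigma+N\|\Sigma\|)$, where $\Sigma$ is the error covariance of the latter. As long as this excess is below $\tr\Sigma$, it is minimax optimal among affine predictors up to logarithms. Finally, for any given $k$, $O(w\log n)$ simulations suffice to place $O(k)$ sensors that recover the field within a constant factor of its $k$-term Karhunen--Lo\`eve error.
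\end{abstract}

\section{Introduction}

Kriging predicts a field from a few measurements, and its accuracy is decided by the covariance that it is given. Yang, Tartakovsky and Tartakovsky~\cite{phik} proposed to take the mean and covariance from $M$ runs of a stochastic simulation model. They called the method physics-information-aided Kriging (PhIK) and proved that it preserves every deterministic linear constraint of the model, without being told what the constraints are. They also identified its main limitation. Every prediction is a combination of the $M$ runs, so the error stalls as measurements are added. Even for a Gaussian model, the guarantees for this kind of prior require more simulations than measurements~\cite{wang}.

The standard remedy in data assimilation is to multiply the sample covariance entrywise by a taper~\cite{houtekamer}. The theory of such localization~\cite{alghattas,tong,cheng} relies on distant variables being weakly correlated, which fails for transported quantities, waves and even random walks. Tapering also breaks balance relations and conservation laws~\cite{kepert,janjic}. These can be restored if the user supplies them~\cite{janjic,leprovost}, but the appeal of PhIK is that the user need not do so.

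A second remedy is to regress each variable on a few earlier ones~\cite{vecchia,pourahmadi,nino}. This estimator is known to work with a logarithmic number of samples when the covariance has a bounded condition number~\cite{bickel}. Chen and Sanz-Alonso~\cite{chen} allow the polynomial ill-conditioning that comes from a local elliptic operator, and estimate precision matrices and Cholesky factors from polylogarithmically many samples. Both settings exclude exact constraints, which make the covariance singular. Without a conditioning assumption, the closest result we know is that of Bhattacharyya et al.~\cite{bhatta}. It learns the whole distribution and needs a number of samples proportional to the number $n$ of unknowns.

In this work we show that Kriging needs neither a conditioning assumption nor a large ensemble. We consider \emph{linear stencil models} of width $w$, defined in \eqref{eq:model}--\eqref{eq:noise}. They include explicit discretizations of linear evolution equations driven by white noise, with arbitrary variable coefficients, provided that the trajectories are recorded. We prove the following for these models, with a fixed high probability.
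\begin{itemize}
\item From $O(w+\log n)$ simulations, stencil-wise regression gives a prior with exactly the linear constraints of the model, global ones included (Theorem~\ref{thm:constraints}).
\item For any fixed design of $N$ measurements, the fitted Gaussian law of the data is within Kullback--Leibler divergence $O(Nw\log n/M)$ of the one with the true statistics (Theorem~\ref{thm:single}). The corresponding quantity is of order $N^2/M$ for PhIK, and learning the whole distribution gives order $nw/M$.
\item Let $\Sigma$ be the error covariance of Kriging with the true statistics. In the worst case, and up to logarithms, $w(1+N\|\Sigma\|/\tr\Sigma)/\eta$ simulations are necessary and sufficient for an affine predictor to come within a factor $1+\eta$ of its error, for small $\eta$ (Theorems~\ref{thm:multi} and~\ref{thm:lower}).
\item For any given $k$, $O(w\log n)$ simulations and $O(k)$ sensors attain the $k$-term Karhunen--Lo\`eve error up to a constant factor (Corollary~\ref{cor:sensors}). PhIK cannot do better than the $(M-1)$-term error with any number of sensors.
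\end{itemize}
The regression estimator is classical. What is new is its analysis, together with the multistage predictor. We do not show that the fitted covariance is close to the true one. Instead, we treat the regression errors as disturbances that enter the model one site at a time, and we cancel their effect on the measurements by a causal feedback. The cost of this feedback is a log-determinant, which counts measured degrees of freedom rather than sites.

Section~\ref{sec:method} describes the method and states the results. Section~\ref{sec:examples} applies them to three examples, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\section{Methodology}\label{sec:method}

We first fix the notation for Kriging. We then introduce localized PhIK and its multistage version, and finally turn to the choice of sensors. Throughout, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $A^+$ is the pseudoinverse of $A$.

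\subsection{Kriging framework}

Let $u\in\R^n$ collect the values of a random field on a grid in space or in space-time. Its mean is $\mu$ and its covariance is $\bC$. We observe $y$ and predict $z$, where
\[
y=Hu+\sqrt\alpha\,\nu\in\R^N,\qquad z=Fu\in\R^p,\qquad p\le n .
\]
The matrices $H$ and $F$ are arbitrary and deterministic, $\alpha\ge0$ is known, and the noise $\nu$ is independent of $u$, centered and has covariance $I$. With $K=H\bC H^\T$, the best affine predictor and its error covariance are
\begin{equation}\label{eq:krig}
z^*=F\mu+F\bC H^\T(K+\alpha I)^+(y-H\mu),\qquad
\Sigma=F\bC F^\T-F\bC H^\T(K+\alpha I)^+H\bC F^\T .
\end{equation}
We call $z^*$ the \emph{oracle}. The effective number of measurements is
\[
d=\tr\big(K(K+\alpha I)^+\big)\le\min(N,n).
\]

We do not know $\mu$ and $\bC$. We have an ensemble $Y^1,\dots,Y^M$ of independent copies of $u$, independent of $(u,\nu)$. Write $\E_*$ for the expectation over $(u,\nu)$ with the ensemble held fixed, and let $\risk(\hat z)=\E_*|z-\hat z|^2$. If $\hat z$ is affine in $y$, orthogonality gives
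\begin{equation}\label{eq:pyth}
\risk(\hat z)=\tr\Sigma+\E_*|\hat z-z^*|^2 .
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F\bC F^\T$, and let $\tau_k=\sum_{j>k}\lambda_j$ be the $k$-term Karhunen--Lo\`eve error. Any predictor with values in a fixed affine space of dimension $k$ has $\risk\ge\tau_k$. PhIK inserts the sample mean and covariance into \eqref{eq:krig}, so for every design
\begin{equation}\label{eq:barrier}
\risk(\hat z_{\rm PhIK})\ge\tau_{M-1}.
\end{equation}

\subsection{Localized PhIK}

For each site $i$ we are given a set of parents $\pa(i)\subset\{1,\dots,i-1\}$ with fewer than $w$ elements. We call $u$ a \emph{linear stencil model} if
\begin{equation}\label{eq:model}
u_i=b_i+a_i^\T u_{\pa(i)}+\sigma_i\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $b_i$, $a_i$ and $\sigma_i\ge0$ are deterministic and, whenever $\sigma_i>0$,
\begin{equation}\label{eq:noise}
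\E\xi_i^2=1,\qquad \E\big[e^{s\xi_i}\mid u_1,\dots,u_{i-1}\big]\le e^{\beta^2s^2/2}\quad\text{for all }s\in\R .
\end{equation}
Independent standard normal variables satisfy \eqref{eq:noise} with $\beta=1$. The noise may also be non-Gaussian, with an amplitude that depends on the state. The coefficients $b_i,a_i,\sigma_i$ are unknown and unrestricted. In particular, the parent sets may be larger than necessary, and a site with $\sigma_i=0$ expresses an exact physical law.

\emph{Localized PhIK} applies PhIK to one stencil at a time. Let $(\hat b_i,\hat a_i)$ be a minimizer of
\[
\frac1M\sum_{m=1}^M\big(Y_i^m-b-a^\T Y^m_{\pa(i)}\big)^2 ,
\]
and let $\hat\sigma_i^2$ be the minimum. The fitted prior $\mathcal N(\hat\mu,\hat\bC)$ is the law of the solution of \eqref{eq:model} with these coefficients and independent standard normal noise. Inserting $\hat\mu$ and $\hat\bC$ into \eqref{eq:krig} defines the prediction $\hat z$ and the posterior covariance $\hat\Sigma$. The vector $\hat\mu$ is the sample mean. If every earlier site is a parent, $\hat\bC$ is the sample covariance with divisor $M$, and we recover PhIK.

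In all upper bounds below, $u$ is a linear stencil model, $0<\delta\le1/2$, and
\[
\ell=\log(2n/\delta).
\]
Probabilities refer to the ensemble. The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line.

\begin{thm}\label{thm:constraints}
If $M\ge C(w+\ell)$, then with probability at least $1-\delta$,
\[
\hat\mu+\ran\hat\bC=\mu+\ran\bC=:\mathcal A .
\]
On this event, a linear constraint $\mathcal Lv=g$ holds almost surely under the fitted prior if and only if it holds almost surely for $u$. Moreover, $\hat z\in F\mathcal A$ for every design and all data.
\end{thm}

The proof is in Appendix~\ref{app:constraints}. PhIK keeps the true constraints but adds at least $\operatorname{rank}\bC-M+1$ spurious ones, which cause \eqref{eq:barrier}. Localized PhIK adds none. The next theorem shows that it also assigns the right variances to the directions it has gained. Let $\mathcal D$ be the sum of the two Kullback--Leibler divergences between
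\[
\mathcal N(H\mu,\,H\bC H^\T+\alpha I)\quad\text{and}\quad\mathcal N(H\hat\mu,\,H\hat\bC H^\T+\alpha I).
\]

\begin{thm}\label{thm:single}
Fix $H$, $F$ and $\alpha\ge0$. If $M\ge C(w+\ell)$, then with probability at least $1-\delta$,
\begin{align}
\mathcal D&\le \frac{Cw\ell}{\delta M}\,d,\label{eq:kl}\\
\risk(\hat z)&\le\tr\Sigma+\frac{Cw}{\delta M}\Big(\tr\Sigma+\ell\,d\,\|\hat\Sigma\|\Big).\label{eq:post}
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:single}. Neither bound involves the size of the coefficients or a smallest eigenvalue, and both hold for exact data. The norm $\|\hat\Sigma\|$ can be computed from the ensemble. When we estimate the measured quantities themselves, it can be eliminated.

\begin{corollary}\label{cor:smooth}
If $F=H$, $\alpha>0$ and $M\ge C(w+\ell)$, then with probability at least $1-\delta$,
\[
\risk(\hat z)\le\Big(1+\frac{Cw\ell}{\delta M}\Big)\risk(z^*).
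\]
\end{corollary}
\begin{proof}
Here $\Sigma=\alpha K(K+\alpha I)^{-1}$, so $\risk(z^*)=\tr\Sigma=\alpha d$. The same formula for $\hat\Sigma$ gives $\|\hat\Sigma\|\le\alpha$. Now apply \eqref{eq:post}.
\end{proof}

\subsection{Multistage prediction}

For a general target, $\hat\Sigma$ can have a few eigenvalues much larger than $\|\Sigma\|$. This happens when one unobserved site is a parent of many target sites. Algorithm~\ref{algo} accepts a prediction only in the directions where the fitted posterior variance is moderate, and passes the remaining directions to a fresh batch of simulations.

\begin{algorithm}[h]
\caption{Multistage localized PhIK}\label{algo}
\begin{algorithmic}[1]
\State Split the ensemble into $J=\lfloor\log_2p\rfloor+1$ batches of size $\lfloor M/J\rfloor$. Set $V_0=\R^p$.
\For{$j=1,2,\dots$ as long as $V_{j-1}\ne\{0\}$}
\State Compute $\hat z_j$ and $\hat\Sigma_j$ by localized PhIK from batch $j$.
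\State Compress $\hat\Sigma_j$ to $V_{j-1}$. Let $V_j$ be spanned by the eigenvectors of the compression whose eigenvalues exceed twice the average eigenvalue.
\State Let $Q_j$ be the orthogonal projector onto $V_{j-1}\cap V_j^\perp$.
\EndFor
\State Return $\tilde z=\sum_jQ_j\hat z_j$.
\end{algorithmic}
\end{algorithm}

Each stage at least halves the dimension. The loop therefore ends within $J$ stages, and $\sum_jQ_j=I$. The algorithm has no tuning parameter.

\begin{thm}\label{thm:multi}
Fix $H$, $F$ and $\alpha\ge0$. If $M\ge Cw\ell^2/\delta$, then with probability at least $1-\delta$, the predictor $\tilde z$ takes its values in $F\mathcal A$ and
\begin{equation}\label{eq:multi}
\risk(\tilde z)\le\tr\Sigma+\frac{Cw\ell^3}{\delta M}\Big(\tr\Sigma+d\,\|\Sigma\|\Big).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:multi}. The design affects the relative error only through the ratio $d\|\Sigma\|/\tr\Sigma$. If this ratio is bounded, a polylogarithmic ensemble comes within any fixed factor $1+\eta$ of the oracle, however many measurements there are. The ratio is bounded when the error of the oracle is spread over at least as many directions as there are measurements. For instance, it is at most $\gamma$ if $\|\Sigma\|\le\gamma\lambda_{2N}$, because $\tr\Sigma\ge\tau_N\ge N\lambda_{2N}$.

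Both terms in \eqref{eq:multi}, and the factor $w$, are unavoidable.

\begin{thm}\label{thm:lower}
Let $w\ge2$, and let $M,k,a,b$ be positive integers with $\min(a,b)=w-1$. There is a family of Gaussian linear stencil models on $n=k(a+b)$ sites, with common parent sets, that has the following properties. A fixed set of $N=ka$ sites is observed exactly, and the other $p=kb$ sites are the target. Every member has $d=N$ and $\frac12I\preceq\Sigma\preceq I$. For every rule that computes an affine predictor $\hat z$ from $M$ simulations, there is a member for which, with probability at least $1/16$,
\[
\risk(\hat z)\ge\tr\Sigma+c\min\Big\{\tr\Sigma,\ \frac wM\big(\tr\Sigma+d\,\|\Sigma\|\big)\Big\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. The logarithm in Theorem~\ref{thm:constraints} is needed as well. Take $n/2$ independent pairs, each consisting of a random sign and an unknown affine function of it. If $M\le\log_2n$, then with probability at least $1-1/e$ one of the signs is the same in all simulations. The ensemble then does not determine the constraint on that pair.

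\subsection{Active learning}

So far the design was given. To choose one, we first show that the leading eigenvectors of the fitted covariance are almost as good as the true Karhunen--Lo\`eve modes, even when we use far more than $M$ of them. For a subspace $V\subset\R^p$, let
\[
e^2(V)=\E_*\dist^2(z,\,F\hat\mu+V).
\]

\begin{thm}\label{thm:modes}
Fix $F$, $\lambda>0$ and $0<\eta\le1$. Let $\hat V_\lambda$ be spanned by the eigenvectors of $F\hat\bC F^\T$ with eigenvalues above $\lambda$. If $M\ge Cw\ell/(\delta\eta^2)$, then with probability at least $1-\delta$,
\[
e^2(\hat V_\lambda)+\lambda\dim\hat V_\lambda\le(1+\eta)\min_{k\ge0}\,(\tau_k+\lambda k).
\]
\end{thm}

The proof is in Appendix~\ref{app:modes}. No subspace does better than the minimum on the right.

We combine this with a theorem of Dolbeault and Cohen~\cite{dolbeault}, applied to the counting measure. It states that there is an absolute constant $C_0$ with the following property. For every subspace $V\subset\R^p$ there are a random set of at most $C_0\dim V$ coordinates and random weights such that, for each $f\in\R^p$, the weighted least-squares fit $\check f\in V$ to these coordinates satisfies $\E|f-\check f|^2\le C_0\dist^2(f,V)$.

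\begin{corollary}\label{cor:sensors}
Suppose that the coordinates of $z$ can be measured exactly, and fix $k\ge1$. If $M\ge Cw\ell/\delta$, then with probability at least $1-\delta$ the ensemble yields a random design of at most $3C_0k$ sensors and a predictor $\check z\in F\mathcal A$ with
\[
\E|z-\check z|^2\le3C_0\,\tau_k .
\]
The expectation is over the field and the design.
\end{corollary}
\begin{proof}
Let $V$ be spanned by those of the $3k$ leading eigenvectors of $F\hat\bC F^\T$ that have positive eigenvalues. We apply Theorems~\ref{thm:constraints} and~\ref{thm:modes} with $\delta/2$. The first gives $F\hat\mu+V\subset F\mathcal A$, with equality if $\tau_k=0$. If $\tau_k>0$, the second with $\lambda=\tau_k/k$ and $\eta=1/2$ gives $e^2(\hat V_\lambda)+\lambda\dim\hat V_\lambda\le3\tau_k$. Hence $\dim\hat V_\lambda\le3k$ and $\hat V_\lambda\subset V$. In both cases $e^2(V)\le3\tau_k$. Apply the result of~\cite{dolbeault} to $f=z-F\hat\mu$, and put $\check z=F\hat\mu+\check f$.
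\end{proof}

For example, suppose that $\tau_k\asymp k^{-2s}$ in the range of interest. A root mean squared error $\epsilon$ then requires of order $\epsilon^{-1/s}$ sensors for any affine predictor, and the corollary attains this order. By \eqref{eq:barrier}, PhIK also needs of order $\epsilon^{-1/s}$ simulations. The corollary needs $O(w\log n)$.

\subsection{Some discussions}

\subsubsection{Potential drawbacks}
The conditional means in \eqref{eq:model} are linear. Nonlinear dynamics are not covered, and neither is a conductivity field that is drawn anew for each run, as in the third example of~\cite{phik}. Some restriction of this kind is unavoidable: with arbitrary measurable dependence on a single real parent, one can encode any random vector.

The simulations must record every variable in the stencils, not just the final state. The true field is assumed to have the mean and covariance of the model. In Theorems~\ref{thm:single} and~\ref{thm:multi} the design must be independent of the ensemble. These theorems therefore do not cover the maximum-variance rule of~\cite{phik} when it is run on the same simulations.

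\subsubsection{Computational cost}
The $n$ regressions are independent of one another and cost $O(nw^2M)$ operations in total. A product with $\hat\bC$ takes two sparse triangular solves, or $O(nw)$ operations. Algorithm~\ref{algo} adds eigendecompositions of total cost $O(p^3)$. Our results bound the number of runs of the original model, which is the scarce resource when the code is expensive or only an archived ensemble is available.

\subsubsection{Connection with other methods}
The fitted prior is a Vecchia approximation~\cite{vecchia} with empirical coefficients. Equivalently, it is a modified Cholesky estimator~\cite{pourahmadi,bickel}, as used in ensemble Kalman filtering in~\cite{nino}, except that zero conditional variances are allowed. Two classical ideas enter the proof. The feedback in Lemma~\ref{lem:causal} is the finite-dimensional Wiener--Hopf solution of a causal least-squares problem~\cite{kailath}. Its cost is summed by a telescoping log-determinant, as in the work of Lai and Wei~\cite{lai} on stochastic regression.

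\section{Analytical examples}\label{sec:examples}

\subsection{Random walk}
Let $u_i=u_{i-1}+\xi_i$ with $u_0=0$ and standard normal steps, so that $w=2$. Let $n=Nh$ with $h\ge2$, observe every $h$th site exactly, and predict the whole path. Then $\Sigma$ consists of $N$ identical blocks. Hence $d\|\Sigma\|\le\tr\Sigma$, and Theorem~\ref{thm:multi} gives a relative excess error of $O(\ell^3/(\delta M))$, uniformly in $N$.

For comparison, $\tr\Sigma=N(h^2-1)/6\le n^2/(6N)$, and
\[
\lambda_j=\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-2}\ge\frac{n^2}{\pi^2j^2}.
\]
By \eqref{eq:barrier}, the error of PhIK with $M\le n/2$ is at least $cN/M$ times that of the oracle.

\subsection{Solute transport with random fluxes}
Consider an explicit finite volume scheme on a two-dimensional rectangular grid, with a deterministic initial state and no-flux boundaries. The flux through the face $f$ between cells $j$ and $j'$, and the mass in cell $j$, satisfy
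\[
q_f^t=a_f^t\,v_j^t+\tilde a_f^t\,v_{j'}^t+\sigma_f^t\,\xi_f^t,\qquad
v_j^{t+1}=v_j^t-\sum_{f\subset\partial j}\pm q_f^t ,
\]
where the signs follow the orientation of the faces and the noise satisfies \eqref{eq:noise}. If masses and fluxes are recorded, this is a linear stencil model with $w=6$. The unknown velocity, dispersion and noise intensity may vary arbitrarily in space and time. The constants in our bounds do not depend on the P\'eclet number or the contrast of the medium. The mesh and the time horizon enter the required ensemble size only through $\log n$. Conservation of total mass involves all cells and is never given to the method, yet the predictions satisfy it exactly on the event of Theorem~\ref{thm:constraints}.

\subsection{Elliptic Gaussian fields}
The stencil structure need only hold approximately. Suppose that $u$ is Gaussian and that its law is within Kullback--Leibler divergence $\eta^2\le c$ of a Gaussian linear stencil model with the same mean. By Pinsker's inequality, the laws of the two ensembles are within total variation distance $\eta\sqrt M$. The two covariances bound each other up to a factor $1+C\eta$. So do the two matrices $\Sigma$, the two values of $d$, and the two risks of any affine predictor. Thus \eqref{eq:multi} holds for $u$ with an extra factor $1+C\eta$ on the right, with probability at least $1-\delta-\eta\sqrt M$.

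Sch\"afer, Katzfuss and Owhadi~\cite{schafer} construct such approximations when the covariance is the Dirichlet Green's function of a uniformly elliptic operator of order greater than the spatial dimension $q$, on a Lipschitz domain and at homogeneously distributed points. Their parent sets depend only on the positions of the points and have size $w=O(\log^q(n/\eta))$.

\section{Conclusion}\label{sec:concl}

For linear stencil models, automatic preservation of constraints does not require predictions to lie in the span of the ensemble. Regression on each stencil keeps exactly the true linear constraints, and it gives near-optimal reduced spaces of any prescribed size from logarithmically many simulations. For a prescribed design, the number of simulations needed to match Kriging with the true statistics is $w(1+d\|\Sigma\|/\tr\Sigma)$ in the worst case, up to logarithms. None of these results depends on a condition number. We have not determined the optimal powers of the logarithms, nor which nonlinear models admit comparable bounds.

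\appendix

\section{Proof of Theorem~\ref{thm:constraints}}\label{app:constraints}

\paragraph{Coordinates.}
Let $\mathcal S=\{i:\sigma_i>0\}$. Put $\xi_0=1$ and $\xi=(\xi_i)_{i\in\{0\}\cup\mathcal S}$. Expanding \eqref{eq:noise} at $s=0$ shows that each $\xi_i$, $i\in\mathcal S$, has conditional mean zero and conditional variance at most $\beta^2$. Hence $\E\xi\xi^\T=I$. Successive conditioning shows that $v^\T\xi$ has sub-Gaussian norm at most $C|v|$ for every $v$.

Solving \eqref{eq:model} gives $u=\Phi\xi$ for a deterministic matrix $\Phi$ whose $i$th row is supported on indices at most $i$. Thus $\mathcal A=\{\Phi x:x_0=1\}$.

Let the rows of $\Gamma_i$ be an orthonormal basis of the span of $e_0^\T$ and the rows of $\Phi$ indexed by $\pa(i)$. The matrix $\Gamma_i$ has at most $w$ rows and is supported on indices less than $i$. For $v=\Phi x\in\mathcal A$, the affine functions of $v_{\pa(i)}$ are exactly the linear functions of $\Gamma_ix$. Write $Y^m=\Phi\xi^m$ and
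\[
g_i^m=\Gamma_i\xi^m,\qquad S_i=\sum_{m=1}^Mg_i^m(g_i^m)^\T .
\]

\paragraph{The good event.}
Let $h_i^m=(g_i^m,\xi_i^m)$ for $i\in\mathcal S$, and $h_i^m=g_i^m$ otherwise. For fixed $i$ these are independent, isotropic, sub-Gaussian vectors of dimension at most $w+1$. Put
\[
r_i=\Big\|\frac1M\sum_mh_i^m(h_i^m)^\T-I\Big\| .
\]
The standard bound for sample second moments \cite[Theorem 5.39 and Remark 5.40]{vershynin} gives $\PP(r_i>s)\le2\exp(Cw-cMs^2)$ for $0<s\le1$. Hence, for $M\ge C(w+\ell)$, the event $\mathcal E=\{\max_ir_i\le1/2\}$ satisfies
\begin{equation}\label{eq:good}
\PP(\mathcal E)\ge1-\delta/2,\qquad \E[r_i^2\,1_{\mathcal E}]\le Cw/M .
\end{equation}

\paragraph{The fitted model.}
On $\mathcal E$ each $S_i$ is invertible. Each fitted regression function is therefore uniquely determined on $\mathcal A$, whichever minimizer was chosen. For $i\notin\mathcal S$ it equals the true function on $\mathcal A$, and $\hat\sigma_i=0$. For $i\in\mathcal S$ and $v=\Phi x\in\mathcal A$, the normal equations give
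\begin{equation}\label{eq:Ei}
\hat b_i+\hat a_i^\T v_{\pa(i)}=b_i+a_i^\T v_{\pa(i)}+\sigma_iE_ix,\qquad
E_i=\sum_m\xi_i^m\,(g_i^m)^\T S_i^{-1}\Gamma_i .
\end{equation}
To define the row vector $E_i$ on the whole probability space, we use this formula when $S_i\succeq(M/2)I$ and set $E_i=0$ otherwise.

Put $D_i=\hat\sigma_i/\sigma_i$ for $i\in\mathcal S$. Then $D_i^2$ is the minimum of the quadratic form of $M^{-1}\sum_mh_i^m(h_i^m)^\T$ over vectors with last coordinate $1$. On $\mathcal E$ this gives
\begin{equation}\label{eq:Di}
|D_i^2-1|\le r_i\le1/2 .
\end{equation}
Let $E$ be the strictly lower triangular matrix with rows $E_i$, where $E_0=0$. Let $D=\diag(D_i)$, where $D_0=1$, and let $X=(I-E)^{-1}$.

Let $\hat\xi_0=1$, and let the other $\hat\xi_i$ be independent standard normal variables. The vector $x=XD\hat\xi$ satisfies $x_0=1$ and $x_i=E_ix+D_i\hat\xi_i$. By \eqref{eq:Ei}, on $\mathcal E$ the vector $\Phi x$ solves the fitted recursion at every site. The fitted prior is therefore the law of
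\begin{equation}\label{eq:fitted}
\Phi XD\hat\xi .
\end{equation}
The invertible triangular matrix $XD$ maps $\{x:x_0=1\}$ onto itself, so this law has support $\mathcal A$. Finally, \eqref{eq:krig} shows that $\hat z\in F(\hat\mu+\ran\hat\bC)$. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

We prove a stronger statement, which is also needed for Algorithm~\ref{algo}.

\begin{prop}\label{prop}
Fix $H$, $F$ and $\alpha\ge0$, and let $M\ge C(w+\ell)$. There are an event $\mathcal E'\subset\mathcal E$ of probability at least $1-\delta$ and nonnegative random variables $\rho,\chi$ with
\[
\E\rho\le Cw/M,\qquad \E\chi\le Cw\ell d/M,
\]
such that on $\mathcal E'$, simultaneously for all orthogonal projectors $Q$ in $\R^p$,
\[
\E_*|Q(\hat z-z^*)|^2\le\rho\tr\Sigma+\chi\,\|Q\hat\Sigma Q\|,\qquad
\tr\hat\Sigma\le(3+\rho)\tr\Sigma,\qquad \mathcal D\le\chi .
\]
\end{prop}

Theorem~\ref{thm:single} follows by applying the proposition with $\delta/3$, taking $Q=I$, and using Markov's inequality and \eqref{eq:pyth}.

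\paragraph{Whitening the data.}
Append the measurement noise as the \emph{last} coordinates, and put $\theta=(\xi,\nu)$, so that $\E\theta\theta^\T=I$. Extend $E$, $\Phi$ and the $\Gamma_i$ by zeros to the new coordinates, and extend $D$ and $X$ by the identity.

Let $(\kappa_j,v_j)$ run over the orthonormal eigenpairs of $K$ with $\kappa_j+\alpha>0$, and let $\Omega$ have rows $(\kappa_j+\alpha)^{-1/2}v_j^\T$. Observing $y$ is equivalent to observing
\[
\bar y=\begin{pmatrix}1\\ \Omega(y-H\mu)\end{pmatrix}=G\theta,\qquad
G=\begin{pmatrix}1&0&0\\0&G_1&G_2\end{pmatrix}.
\]
The three column blocks correspond to the index $0$, the set $\mathcal S$ and the noise. With $\pi_j=\kappa_j/(\kappa_j+\alpha)$ we have $G_1G_1^\T=\diag(\pi_j)$ and $G_2G_2^\T=\diag(1-\pi_j)$. In particular,
\begin{equation}\label{eq:G}
GG^\T=I,\qquad\sum_{i\in\mathcal S}|Ge_i|^2=\sum_j\pi_j=d .
\end{equation}

The first lemma gives a triangular substitute for the orthogonal projector onto $\ker G$.

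\begin{lemma}\label{lem:causal}
For every $t>0$ there is a deterministic lower triangular matrix $T$ with $\|T\|\le1$ and
\[
\sum_{i\in\mathcal S}\Big(|(I-T)e_i|^2+t\,|GTe_i|^2\Big)\le d\log(1+t).
\]
\end{lemma}
\begin{proof}
Factor $I+tG^\T G=L^\T L$, where $L$ is lower triangular with positive diagonal. Then $\|L^{-1}\|\le1$, and hence $L_{ii}\ge1$. The matrix $T=L^{-1}\diag(1/L_{ii})$ is lower triangular and has norm at most $1$. Since $T_{ii}=|LTe_i|^2=L_{ii}^{-2}$,
\[
|(I-T)e_i|^2+t|GTe_i|^2=1-2T_{ii}+|LTe_i|^2=1-L_{ii}^{-2}\le\log L_{ii}^2 .
\]
A trailing principal minor of $L^\T L$ is the product of the corresponding $L_{ii}^2$. Taking the quotient of two such minors and using $\det(I+AB)=\det(I+BA)$, we get
\[
\sum_{i\in\mathcal S}\log L_{ii}^2
=\log\frac{\det(I+tG_1G_1^\T+tG_2G_2^\T)}{\det(I+tG_2G_2^\T)}
=\sum_j\log\frac{1+t}{1+t(1-\pi_j)} .
\]
Each summand is convex in $\pi_j\in[0,1]$, vanishes at $0$, and equals $\log(1+t)$ at $1$. It is therefore at most $\pi_j\log(1+t)$.
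\end{proof}

The second lemma shows that the regression errors do not accumulate under such a feedback.

\begin{lemma}\label{lem:mart}
Assume $\varepsilon:=4\beta^2w/M\le1$. Let $T$ and $Z_0$ be deterministic matrices of norm at most $1$, with $T$ lower triangular. Let $Z$ and $\zeta$ be the unique solution of
\[
Z=Z_0+T\zeta,\qquad\zeta=EZ .
\]
Then $\E\|B\zeta\|_F^2\le\varepsilon\sum_{i\in\mathcal S}|Be_i|^2$ for every deterministic matrix $B$.
\end{lemma}
\begin{proof}
The solution is unique because $TE$ is strictly lower triangular. The rows $\zeta_i$ with $i\notin\mathcal S$ vanish. Let $\mathcal F_i$ be generated by the values of all simulations at the sites $1,\dots,i$. We show by induction over $i\in\mathcal S$ that $\zeta_i$ is $\mathcal F_i$-measurable, with
\[
\E[\zeta_i\mid\mathcal F_{i-1}]=0,\qquad\E|\zeta_i|^2\le\varepsilon .
\]
The lemma then follows from the orthogonality of martingale differences.

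Since $T$ is lower triangular, $\Gamma_iTe_j=0$ for $j\ge i$. Thus $\Gamma_iZ=\Gamma_iZ_0+\sum_{j<i}\Gamma_iTe_j\zeta_j$ is $\mathcal F_{i-1}$-measurable, and the induction hypothesis gives
\[
\E\|\Gamma_iZ\|_F^2\le\|\Gamma_iZ_0\|_F^2+\varepsilon\|\Gamma_iT\|_F^2\le2w .
\]
By \eqref{eq:Ei}, $\zeta_i=\sum_m\xi_i^m\omega_m$, where $\omega_m=(g_i^m)^\T S_i^{-1}\Gamma_iZ$ if $S_i\succeq(M/2)I$, and $\omega_m=0$ otherwise. These row vectors are $\mathcal F_{i-1}$-measurable, and
\[
\sum_m|\omega_m|^2\le\frac2M\|\Gamma_iZ\|_F^2 .
\]
Given $\mathcal F_{i-1}$, the variables $\xi_i^1,\dots,\xi_i^M$ are independent and centered, with variances at most $\beta^2$. Hence $\zeta_i$ has conditional mean zero and $\E|\zeta_i|^2\le(2\beta^2/M)\cdot2w=\varepsilon$.
\end{proof}

With $T=Z_0=I$ we have $\zeta=X-I$. So, for every deterministic $B$,
\begin{equation}\label{eq:X}
\E\|B(X-I)\|_F^2\le\varepsilon\sum_{i\in\mathcal S}|Be_i|^2 .
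\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Step 1: the two predictors.} Let $R=F\Phi(I-G^\T G)$. By \eqref{eq:G},
\[
z=F\Phi G^\T\bar y+R\theta,\qquad z^*=F\Phi G^\T\bar y,\qquad RG^\T=0,\qquad\Sigma=RR^\T .
\]
Work on $\mathcal E$. By \eqref{eq:fitted}, the fitted model replaces $\theta$ by $XD\hat\theta$, where $\hat\theta_0=1$ and the other coordinates of $\hat\theta$ are independent standard normal variables. Put
\[
A=GXD,\qquad P=A^+A .
\]
The matrix $A$ has full row rank, and its first row is $e_0^\T$. Given $A\hat\theta=\bar y$, the vector $\hat\theta$ therefore has mean $A^+\bar y$ and covariance $I-P$. It follows that
\begin{equation}\label{eq:diff}
\hat z-z^*=RXDA^+\bar y,\qquad\hat\Sigma=RXD(I-P)DX^\T R^\T .
\end{equation}
Since $\E_*\bar y\bar y^\T=I$, we have $\E_*|Q(\hat z-z^*)|^2=\|QRXDA^+\|_F^2$.

\emph{Step 2: an approximate right inverse of $A$.} Take $t=(8n/\delta)^2$, so that $\log(1+t)\le C\ell$, and take $T$ from Lemma~\ref{lem:causal}. Let $Z$ and $\zeta$ be as in Lemma~\ref{lem:mart} with $Z_0=G^\T$, and put $\Delta=GT\zeta$. The two lemmas give
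\begin{equation}\label{eq:three}
\E\|(T-I)\zeta\|_F^2+t\,\E\|\Delta\|_F^2\le\varepsilon d\log(1+t),\qquad
\E\|RT\zeta\|_F^2\le\varepsilon\tr\Sigma .
\end{equation}
Since $\log(1+t)\le\sqrt t$ and $\varepsilon d\le n$, Markov's inequality gives $\PP(\|\Delta\|>1/2)\le4n/\sqrt t=\delta/2$. So the event $\mathcal E'=\mathcal E\cap\{\|\Delta\|\le1/2\}$ has probability at least $1-\delta$.

On $\mathcal E$ define
\[
W=D^{-1}(I-E)Z=D^{-1}\big(G^\T+(T-I)\zeta\big).
\]
Then $XDW=Z$ and $AW=GZ=I+\Delta$. Moreover,
\[
U:=W-A^\T=D^{-1}(T-I)\zeta+(D^{-1}-D)G^\T-D\big(G(X-I)\big)^\T .
\]
By \eqref{eq:Di}, $D$ and $D^{-1}$ have norm at most $\sqrt2$. We bound the first term of $U$ by \eqref{eq:three} and the third by \eqref{eq:X}. The squared Frobenius norm of the second is at most $2\sum_{i\in\mathcal S}r_i^2|Ge_i|^2$, which we bound by \eqref{eq:good} and \eqref{eq:G}. The same estimates apply to $A-G=G(X-I)D+G(D-I)$. Hence
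\begin{equation}\label{eq:U}
\E\Big[\big(\|U\|_F^2+\|A-G\|_F^2+\|\Delta\|_F^2\big)1_{\mathcal E}\Big]\le Cw\ell d/M .
\end{equation}

\emph{Step 3: the three bounds.} Work on $\mathcal E'$, where $\|(I+\Delta)^{-1}\|\le2$. Since $(I-P)A^\T=0$,
\begin{equation}\label{eq:key}
A^+(I+\Delta)=PW=W-(I-P)U=A^\T+PU .
\end{equation}
Multiply by $RXD$ and use $RXDW=RZ=RT\zeta$. This gives
\[
RXDA^+(I+\Delta)=RT\zeta-RXD(I-P)U .
\]
By \eqref{eq:diff}, $\|QRXD(I-P)\|^2=\|Q\hat\Sigma Q\|$. Therefore
\[
\E_*|Q(\hat z-z^*)|^2\le8\|RT\zeta\|_F^2+8\|Q\hat\Sigma Q\|\,\|U\|_F^2 .
\]
Next, \eqref{eq:diff} and \eqref{eq:Di} give
\[
\tr\hat\Sigma\le\tfrac32\|RX\|_F^2\le3\tr\Sigma+3\|R(X-I)\|_F^2 .
\]
Finally, let $m$ and $\Lambda$ be the mean and covariance of $\Omega(y-H\mu)$ under the fitted model. Under the true model they are $0$ and $I$. We have
$AA^\T=\left(\begin{smallmatrix}1&m^\T\\m&\Lambda+mm^\T\end{smallmatrix}\right)$, and so
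\[
2\mathcal D=\tr(\Lambda+\Lambda^{-1}-2I)+m^\T(I+\Lambda^{-1})m
=\tr\big(AA^\T+(AA^\T)^{-1}-2I\big)=\|A^+-A^\T\|_F^2 .
\]
By \eqref{eq:key}, $(A^+-A^\T)(I+\Delta)=PU-G^\T\Delta-(A-G)^\T\Delta$. Thus
\[
\mathcal D\le6\big(\|U\|_F^2+\|\Delta\|_F^2+\|A-G\|_F^2\big).
\]
Let $\chi$ be $8$ times the variable inside the expectation in \eqref{eq:U}. Define $\rho$ by
\[
\rho\tr\Sigma=8\|RT\zeta\|_F^2+3\|R(X-I)\|_F^2,
\]
with $\rho=0$ if $\Sigma=0$. By \eqref{eq:X} and \eqref{eq:three}, $\E\rho\le11\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

We have $J\le C\ell$. Each batch therefore has size $M_0\ge cM/\ell$, which is large enough for Proposition~\ref{prop} with failure probability $\delta/(3J)$. This choice changes $\ell$ by at most a constant factor.

Let $\Pi_j$ be the orthogonal projector onto $V_j$. It depends only on the first $j$ batches. Conditionally on the earlier batches, apply Proposition~\ref{prop} to batch $j$ with the target $\Pi_{j-1}F$. We obtain an event $\mathcal E_j'$ and variables $\rho_j,\chi_j$. For stages that are not reached, take the whole space and zero. The oracle error for this target is
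\[
s_j=\tr(\Pi_{j-1}\Sigma\Pi_{j-1})\le\min\{\tr\Sigma,\ \|\Sigma\|\dim V_{j-1}\}.
\]
On $\mathcal E_j'$, the definition of $Q_j$ gives
\[
\|Q_j\hat\Sigma_jQ_j\|\le\frac{2\tr(\Pi_{j-1}\hat\Sigma_j\Pi_{j-1})}{\dim V_{j-1}}
\le\frac{2(3+\rho_j)s_j}{\dim V_{j-1}}\le2(3+\rho_j)\|\Sigma\| .
\]
The proposition holds for all projectors at once, so it applies to $Q_j$ even though $Q_j$ depends on batch $j$. The $Q_j$ are mutually orthogonal and sum to $I$. Hence, on $\bigcap_j\mathcal E'_j$,
\[
\E_*|\tilde z-z^*|^2=\sum_j\E_*|Q_j(\hat z_j-z^*)|^2
\le\tr\Sigma\sum_j\rho_j+2\|\Sigma\|\sum_j(3+\rho_j)\chi_j .
\]
By a union bound and Markov's inequality, with probability at least $1-\delta$ all the events $\mathcal E_j'$ occur and
\[
\sum_j\rho_j\le\frac{Cw\ell^2}{\delta M}\le1,\qquad\sum_j\chi_j\le\frac{Cw\ell^3d}{\delta M}.
\]
Together with \eqref{eq:pyth}, this proves \eqref{eq:multi}. On the same event $\hat z_1\in F\mathcal A$, and
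\[
\tilde z-\hat z_1=\sum_{j\ge2}Q_j(\hat z_j-\hat z_1)\in V_1\subset\ran\hat\Sigma_1\subset F\ran\bC .
\]
Thus $\tilde z\in F\mathcal A$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The family.}
The model consists of $k$ independent blocks. Each block has an observed vector $y\in\R^a$, a target $z\in\R^b$ and its own unknown sign matrix $S\in\{\pm1\}^{a\times b}$. Let $h^2=c_0/\max(M,a)$, where $c_0\le1/4$ is a small absolute constant, and put $\Theta=hS$. With independent standard normal noise $\xi$, define
\begin{align*}
y&\sim\mathcal N(0,I),& z&=\Theta^\T y+\xi&&\text{if }a\le b,\\
z&\sim\mathcal N(0,I),& y&=\Theta z+\xi&&\text{if }a>b .
\end{align*}
Every site has at most $w-1$ parents. Also $\operatorname{Cov}(y)\succeq I$, so $d=N$.

If $a\le b$, we admit all $S$. The oracle weights of a block are $B(S)=\Theta^\T$, and its error covariance is $I$.

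If $a>b$, we admit only those $S$ with $\|S\|\le C_1\sqrt a$. We choose the absolute constant $C_1$ so that a uniformly random $S$ is admitted with probability at least $7/8$ \cite[Theorem 5.39]{vershynin}, and then $c_0$ so that $\|\Theta\|\le1/4$. The error covariance of a block is $(I+\Theta^\T\Theta)^{-1}$, which lies between $\frac12I$ and $I$. Its oracle weights are
\[
B(S)=(I+\Theta^\T\Theta)^{-1}\Theta^\T=\Theta^\T+\sum_{j\ge1}(-\Theta^\T\Theta)^j\Theta^\T .
\]
On the set $\|\Theta\|\le1/4$, the last sum is Lipschitz in the Frobenius norm with constant $\sum_{j\ge1}(2j+1)16^{-j}<1/2$.

Now let $S$ denote the collection of all $k$ sign matrices, let $B(S)$ be the block diagonal matrix of oracle weights, and let $\operatorname{Ham}$ be the Hamming distance. In both cases, for admitted $S$ and $S'$,
\[
\|B(S)-B(S')\|_F^2\ge h^2\operatorname{Ham}(S,S').
\]

\paragraph{Reduction to sign recovery.}
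Let $\hat z=\hat By+\hat c$ be the given predictor, and let $\hat S$ minimize $\|\hat B-B(S')\|_F$ over the admitted $S'$. By \eqref{eq:pyth}, $\operatorname{Cov}(y)\succeq I$ and the triangle inequality,
\[
\risk(\hat z)-\tr\Sigma\ge\|\hat B-B(S)\|_F^2\ge\tfrac14h^2\operatorname{Ham}(\hat S,S).
\]
We now use Assouad's argument~\cite{tsybakov}. Flipping one sign changes the law of the ensemble by Kullback--Leibler divergence $2Mh^2\le1/2$, hence by total variation distance at most $1/2$. If the signs of one block are uniform and the other blocks are fixed, $\hat S$ thus makes at least $ab/4$ errors in that block on average. After conditioning the block on being admitted, it still makes at least $ab/4-ab/8=ab/8$.

Under the uniform distribution on admitted collections, we conclude that $\E\operatorname{Ham}(\hat S,S)\ge kab/8$. Since $\operatorname{Ham}\le kab$, some admitted $S$ has $\operatorname{Ham}(\hat S,S)\ge kab/16$ with probability at least $1/16$. On that event the excess risk is at least
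\[
\frac{c_0}{64}\min\Big\{kb,\frac{kab}M\Big\}\ge\frac{c_0}{256}\min\Big\{p,\frac{w(p+N)}M\Big\},
\]
because $ab=(w-1)\max(a,b)\ge w(a+b)/4$. Finally, $p\ge\tr\Sigma$ and $N\ge d\|\Sigma\|$. \qed

\section{Proof of Theorem~\ref{thm:modes}}\label{app:modes}

By rescaling $F$ we may assume $\lambda=1$. Put
\[
O=\sum_j\min(\lambda_j,1)=\min_k(\tau_k+k).
\]
Apply \eqref{eq:kl} with $H=F$ and $\alpha=1$. Since $d\le O$, we get $\mathcal D\le\eta^2O/100$ with probability at least $1-\delta$.

Let $(\hat\lambda_i,\hat v_i)$ and $(\lambda_j,v_j)$ be orthonormal eigensystems of $\hat K=F\hat\bC F^\T$ and $K=F\bC F^\T$. The numbers $c_{ij}=(\hat v_i^\T v_j)^2$ form a doubly stochastic matrix. Let $m=F(\hat\mu-\mu)$, and let $\phi_{ij}=x+x^{-1}-2$ with $x=(1+\hat\lambda_i)/(1+\lambda_j)$. The formula for the divergence of two Gaussian laws gives
\[
2\mathcal D\ge\sum_{i,j}c_{ij}\phi_{ij}+m^\T(I+\hat K)^{-1}m .
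\]
Call a pair $(i,j)$ \emph{mismatched} if exactly one of $\hat\lambda_i$ and $\lambda_j$ exceeds $1$. Then
\begin{align*}
e^2(\hat V_1)+\dim\hat V_1
&=\sum_{i,j}c_{ij}\big(\lambda_j1_{\{\hat\lambda_i\le1\}}+1_{\{\hat\lambda_i>1\}}\big)+\dist^2(m,\hat V_1)\\
&\le O+\sum_{\text{mismatched}}c_{ij}|\lambda_j-1|+2m^\T(I+\hat K)^{-1}m .
\end{align*}
For a mismatched pair, replacing $\hat\lambda_i$ by $1$ can only decrease $\phi_{ij}$. Hence $(\lambda_j-1)^2\le2(1+\lambda_j)\phi_{ij}$. Substituting $1+\lambda_j=|\lambda_j-1|+2\min(\lambda_j,1)$ and solving the quadratic inequality gives
\[
|\lambda_j-1|\le2\phi_{ij}+2\sqrt{\phi_{ij}\min(\lambda_j,1)} .
\]
By the Cauchy--Schwarz inequality,
\[
e^2(\hat V_1)+\dim\hat V_1\le O+4\mathcal D+\sqrt{8\mathcal D\,O}\le(1+\eta)\,O .
\]
This completes the proof. \qed

\end{document}
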